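# Norm estimates for multilevel Gaussian Hankel matrices with arbitrary weights, and a criterion for random power series in product BMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank Hankel denoising can set its regularization parameter from the expected spectral norm of a weighted Hankel matrix of Gaussian noise. Multidimensional signals lead to multilevel Hankel matrices, for which both Nehari's theorem and testing on rectangles fail. This paper treats arbitrary weights in every fixed dimension $d$. First, we determine the expected symbol norm, that is, the least supremum norm of a symbol of the matrix, up to constants depending only on $d$. This gives a necessary and sufficient condition for a power series on the polydisc, with independent Gaussian coefficients or random signs, to belong to product BMO. Second, we determine the expected spectral norm up to a factor of order $\log^*N$, the iterated logarithm of the side length. For weights that vary by a bounded factor on each dyadic block, this factor disappears and the order of both norms has a closed form. The main tool is a localization lemma for the open sets in the Carleson condition.

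## I. Introduction

Nuclear magnetic resonance (NMR) signals are short sums of damped exponentials, so their Hankel matrices have low rank. Qiu *et al.* [1] denoise them by penalizing the nuclear norm. They choose the penalty from the expected spectral norm of a Hankel matrix whose anti-diagonals are weighted Gaussian variables. For one sequence of weights, they prove lower and upper bounds that differ by a factor $\sqrt{\log N}$. They name higher-dimensional signals as future work.

Behind this lies a general question: how does the norm of a $d$-level Gaussian Hankel matrix depend on its weights? The analogous questions have complete answers for random Fourier series [2] and for Gaussian matrices with independent entries [3]. For Hankel matrices with $d=1$, constant weights were treated by Meckes [4]. Sledd [5] and Nishry and Paquette [6] obtained sufficient conditions for general weights by studying random functions of bounded mean oscillation (BMO).

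Two obstacles appear when $d\ge2$. The BMO norm must be tested on arbitrary open sets [7], [8], and such a set can follow the large values of the noise. In addition, Limani, Perfekt and Rydhe [9] recently showed that the spectral norm is no longer comparable to the BMO norm. There are therefore two norms to estimate.

In this paper, we show that both obey the same rule. Apart from the $l_2$ norm of the weights, it suffices to choose one test function before seeing the noise and then to translate it. The rule is accurate up to constants for the BMO norm, and up to a factor of order $\log^*N$ for the spectral norm.

Section II sets up the problem and reviews the known bounds. Section III states the main theorems, and Section IV evaluates them for explicit weights. Section V discusses the limits of the results, and Section VI concludes. All proofs are in the Supplementary.

We use the following notation. Bold letters denote sequences and matrices, $\circ$ is the Hadamard product, and $*$ is convolution. For a matrix, $\|\cdot\|_2$ is the spectral norm. We write $\mathbb T=\mathbb R/\mathbb Z$ and $e_k(t)=e^{2\pi \mathrm i k\cdot t}$. The measure of $E\subset\mathbb T^d$ is $|E|$, and $\langle f\rangle_E$ is the average of $f$ over $E$. A trigonometric polynomial is *analytic* if its frequencies lie in $\mathbb N_0^d$. Multi-indices are compared coordinatewise, and $|n|=\sum_i n_i$. Logarithms have base 2, and $\log^*N$ is the number of logarithms needed to bring $N$ down to at most 1. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ unless stated otherwise.

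## II. Connection to prior work

The method of [1], called CHORD, solves

$$\min_{\mathbf x}\ \|\mathcal R\mathbf x\|_*+\frac\lambda2\|\mathbf y-\mathbf x\|_2^2,\qquad \mathcal R\mathbf x=(x_{j+k})_{j,k},$$

where $\|\cdot\|_*$ is the nuclear norm. In $d$ dimensions, the indices $j,k$ run over $\{0,\dots,N\}^d$. Let $w_k$ count the occurrences of $x_k$ in $\mathcal R\mathbf x$. The parameter $\lambda$ is set from the spectral norm of $\mathbf Z=(z_{j+k}/w_{j+k})$, where $\mathbf z$ is the noise.

For a sequence $\mathbf b$ on $\mathbb N_0^d$, put

$$\mathbf H(\mathbf b)=(b_{j+k})_{j,k\in\mathbb N_0^d}.$$

Splitting each coordinate of $j+k$ at $N$ divides $\mathbf Z$ into $2^d$ independent centered matrices. After reversing coordinates, each equals $\mathbf H(\mathbf a\circ\mathbf z)$ for some weights $\mathbf a$ supported in $\{0,\dots,N\}^d$. The value $\mathbb E\|\mathbf Z\|_2$ lies between the largest of their expected norms and the sum. This reduction works for any weights, so we study $\mathbf H(\mathbf a\circ\mathbf z)$.

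A standard way to bound such a matrix is to embed it in a convolution operator. The best bound obtainable in this way is the *symbol norm*

$$\|\mathbf b\|_{\rm sym}=\inf\{\|\psi\|_\infty:\hat\psi=\mathbf b\text{ on }\mathbb N_0^d\}=\sup_{\|\phi\|_1\le1}\Big|\sum_k b_k\overline{\hat\phi(k)}\Big|. \tag{1}$$

Here $\phi$ runs over analytic polynomials, and the equality is the Hahn–Banach theorem. Thus (1) is the norm of the dual of $H^1(\mathbb T^d)$, which is analytic product BMO [8]. One always has $\|\mathbf H(\mathbf b)\|_2\le\|\mathbf b\|_{\rm sym}$. Equality holds for $d=1$ [10], while for $d\ge2$ there is no reverse inequality [9].

Define the dyadic blocks $B_0=\{0\}$, $B_s=[2^{s-1},2^s)\cap\mathbb Z$ for $s\geq1$, and $B_n=\prod_iB_{n_i}$. Put

$$\sigma_n^2=\sum_{k\in B_n}|a_k|^2,\qquad \sigma_*=\sup_n\sigma_n .$$

The closest earlier result is the bound of Nishry and Paquette [6] for $d=1$:

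$$\mathbb E\|\mathbf H(\mathbf a\circ\mathbf z)\|_2^2\lesssim\sum_{j\ge0}\sup_{n\ge j}\sigma_n^2. \tag{2}$$

It is sharp when $\sigma_n$ decreases, and it already removes the factor $\sqrt{\log N}$ for the weights of [1]. It cannot be sharp in general, because it ignores how the weights are arranged inside each block.

## III. Norm estimates for arbitrary weights

For a finitely supported sequence $\mathbf c$, define the entropy integral

$$J(\mathbf c)=\|\mathbf c\|_2+\int_0^\infty\sqrt{\log\frac1{\big|\{t:\sum_k|c_k|^2|e_k(t)-1|^2\le\varepsilon^2\}\big|}}\ d\varepsilon .$$

It is deterministic and increases with each $|c_k|$. In all three theorems, the $z_k$ are either independent standard complex Gaussian variables or independent uniform signs.

### A. The symbol norm

With $\phi$ running over analytic polynomials, let

$$\Phi(\mathbf a)=\|\mathbf a\|_2+\sup_{\|\phi\|_1\le1}J(\mathbf a\circ\hat\phi).$$

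**Theorem 1.** *For every $d\ge1$ and every sequence $\mathbf a$ on $\mathbb N_0^d$,*

$$\mathbb E\|\mathbf a\circ\mathbf z\|_{\rm sym}\asymp\Phi(\mathbf a).$$

*The series $\sum_ka_kz_k\zeta^k$ belongs to product BMO of the polydisc with probability one if $\Phi(\mathbf a)<\infty$, and with probability zero otherwise.*

For $d=1$, BMO is tested on intervals, and the proof reduces to the maximal theorem and a theorem of Fernique. The contribution of this paper is the case $d\ge2$. There we construct, from the weights alone, a family of sets with two properties. Their translates compute the Carleson constant of every system of masses within a constant factor. Yet the family is so small that, before translation, none of its members can follow the noise.

### B. The spectral norm

With $\mathbf u,\mathbf v$ running over sequences on $\mathbb N_0^d$, let

$$\Psi(\mathbf a)=\|\mathbf a\|_2+\sup_{\|\mathbf u\|_2,\|\mathbf v\|_2\le1}J\big(\mathbf a\circ(\mathbf u*\mathbf v)\big).$$

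**Theorem 2.** *If $N\ge4$ and $\mathbf a$ is supported in $\{0,\dots,N\}^d$, then*

$$\Psi(\mathbf a)\lesssim\mathbb E\|\mathbf H(\mathbf a\circ\mathbf z)\|_2\lesssim\min\big\{\Psi(\mathbf a)\log^*N,\ \ \Psi(\mathbf a)+\sigma_*\log\log N\big\}.$$

For scale, $\log^*N\le5$ whenever $N\le2^{65536}$.

## IV. Explicit weights

**Theorem 3.** *(a) For every $\mathbf a$,*

$$\mathbb E\|\mathbf a\circ\mathbf z\|_{\rm sym}\lesssim\|\mathbf a\|_2+\Big(\sum_{j\ge0}\sup_{|n|\ge j}\sigma_n^2\Big)^{1/2}.$$

*(b) Suppose $\max_{B_n}|a_k|\le\gamma\min_{B_n}|a_k|$ for every $n$. Then, with constants depending on $d$ and $\gamma$,*

$$\mathbb E\|\mathbf H(\mathbf a\circ\mathbf z)\|_2\asymp\mathbb E\|\mathbf a\circ\mathbf z\|_{\rm sym}\asymp\|\mathbf a\|_2+\sup_n\sigma_n\sqrt{1+|n|}.$$

Part (a) extends (2) to every dimension. As an example of (b), fix $\alpha$ and take $a_k=\prod_i(k_i+1)^{-\alpha}$ on $\{0,\dots,N\}^d$, with $N+1$ a power of two.

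| Exponent | Order of the expected spectral norm |
|---|---|
| $\alpha>1/2$ | $1$ |
| $\alpha=1/2$ | $(\log N)^{d/2}$ |
| $\alpha<1/2$ | $N^{d(1/2-\alpha)}\sqrt{\log N}$ |

The $d$-dimensional CHORD weights correspond to $\alpha=1$.

## V. Discussions

For Gaussian noise, the mean also describes typical behavior. Inequality (17) below shows that both norms are $C\sigma_*$-Lipschitz functions of $\mathbf z$. Each therefore differs from its mean by more than $C\sigma_*x$ with probability at most $2e^{-x^2}$.

Two questions remain for $d\ge2$. We have not removed the factor $\log^*N$ from Theorem 2 for general weights. We also do not know whether $\Phi\asymp\Psi$. By Theorem 1, that equivalence would remove the factor and show that Nehari's theorem survives for random symbols. Our constants are large, so the results give the order of the noise norm and not a numerical value for $\lambda$.

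## VI. Conclusion

For arbitrary weights in any fixed dimension, deterministic entropy integrals determine the expected symbol norm of a Gaussian Hankel matrix up to constants. They determine its expected spectral norm up to an iterated logarithm. The first formula characterizes Gaussian and random-sign power series in product BMO.

## References

[1] T. Qiu, W. Liao, D. Guo, D. Liu, X. Wang, J.-F. Cai and X. Qu, "An auto-parameter denoising method for nuclear magnetic resonance spectroscopy based on low-rank Hankel matrix," arXiv:2001.11815.

[2] M. B. Marcus and G. Pisier, *Random Fourier Series with Applications to Harmonic Analysis*. Princeton Univ. Press, 1981.

[3] R. Latała, R. van Handel and P. Youssef, "The dimension-free structure of nonhomogeneous random matrices," *Invent. Math.*, vol. 214, 2018.

[4] M. W. Meckes, "On the spectral norm of a random Toeplitz matrix," *Electron. Commun. Probab.*, vol. 12, 2007.

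[5] W. T. Sledd, "Random series which are BMO or Bloch," *Michigan Math. J.*, vol. 28, 1981.

[6] A. Nishry and E. Paquette, "Gaussian analytic functions of bounded mean oscillation," arXiv:2002.00804.

[7] L. Carleson, "A counterexample for measures bounded on $H^p$ for the bi-disc," Mittag-Leffler Report no. 7, 1974.

[8] S.-Y. A. Chang and R. Fefferman, "A continuous version of duality of $H^1$ with BMO on the bidisc," *Ann. of Math.*, vol. 112, 1980.

[9] A. Limani, K.-M. Perfekt and E. Rydhe, "Carleson embeddings, weak factorisation and Hankel forms in the bidisc," arXiv:2612.24626.

[10] Z. Nehari, "On bounded bilinear forms," *Ann. of Math.*, vol. 65, 1957.

[11] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014, section "Vector-valued series: a theorem of Fernique."

[12] E. M. Stein, "Classes $H^p$, multiplicateurs et fonctions de Littlewood–Paley," *C. R. Acad. Sci. Paris*, vol. 263, 1966.

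[13] H.-J. Schmeisser and H. Triebel, *Topics in Fourier Analysis and Function Spaces*. Wiley, 1987.

[14] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[15] M. Bun, K. Nissim, U. Stemmer and S. Vadhan, "Differentially private release and learning of threshold functions," *FOCS*, 2015.

[16] G. Calinescu, H. Karloff and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, vol. 34, 2005.

[17] J. L. Rubio de Francia, "Factorization theory and $A_p$ weights," *Amer. J. Math.*, vol. 106, 1984.

[18] A. Benedek, A. P. Calderón and R. Panzone, "Convolution operators on Banach space valued functions," *Proc. Natl. Acad. Sci. USA*, vol. 48, 1962.

# Supplementary

## S-I. Known results and first reductions

A *rectangle of shape $n$* is a product of dyadic intervals of lengths $2^{-n_i}$. Let $\mathcal A_n$ average over these rectangles, and put $\mathcal Mf=\sup_n\mathcal A_n|f|$. By Doob's inequality, $\mathcal M$ is bounded on $L^p$ for $p>1$, with norm at most $2^d$ on $L^2$.

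Let $K_n$ be the product Fejér kernel of degrees $\lfloor2^{n_i-3}\rfloor$. Let $P_n$ be the Poisson kernel with $\hat P_n(k)=\exp(-\sum_i2^{-n_i}|k_i|)$. Then

$$K_n(t)\lesssim P_n(t)\asymp\prod_i2^{n_i}(1+2^{n_i}|t_i|)^{-2}.$$

For $g\ge0$ we have $\mathcal A_ng\lesssim K_n*g\lesssim P_n*g$, and $P_n*g$ varies by a bounded factor on each rectangle of shape $n$. Also $\|\sup_nK_n*g\|_2\lesssim\|g\|_2$.

**Random Fourier series.** For Gaussian variables and for signs, the Dudley–Fernique and Marcus–Pisier theorems [2] give

$$\mathbb E\Big\|\sum_kc_kz_ke_k\Big\|_\infty\asymp J(\mathbf c). \tag{3}$$

In particular, $J$ is equivalent to a norm. For Gaussian $\mathbf z$ and a bounded set $\mathcal C$ of sequences with a common finite support, Fernique's theorem on vector-valued series [11] gives

$$\mathbb E\sup_{\mathbf c\in\mathcal C}\Big\|\sum_kc_kz_ke_k\Big\|_\infty\lesssim\mathbb E\sup_{\mathbf c\in\mathcal C}\Big|\sum_kc_kz_k\Big|+\sup_{\mathbf c\in\mathcal C}J(\mathbf c). \tag{4}$$

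**Littlewood–Paley theory.** Fix a smooth $\vartheta$, supported in $(1/8,4)$ and equal to 1 on $[1/4,2]$. Let $\Delta_n$ have multiplier $\prod_i\vartheta_{n_i}(k_i)$, where $\vartheta_0=1_{\{0\}}$ and $\vartheta_s(k)=\vartheta(2^{-s}k)$ for $s\ge1$. For analytic $\phi$ and numbers $\epsilon_n=\prod_i\epsilon_{i,n_i}$ with $|\epsilon_{i,s}|\le1$,

$$\Big\|\sum_n\epsilon_n\Delta_n\phi\Big\|_1+\Big\|\Big(\sum_n|\Delta_n\phi|^2\Big)^{1/2}\Big\|_1+\Big\|\Big(\sum_n\mathcal A_n|\Delta_n\phi|^2\Big)^{1/2}\Big\|_1\lesssim\|\phi\|_1. \tag{5}$$

The first bound is Stein's multiplier theorem [12] in each variable. The second follows by Khintchine's inequality, and the third by the Peetre and Fefferman–Stein maximal inequalities [13].

**Hypercontractivity** [14]. A polynomial $g$ of degree $r$ in Gaussian variables satisfies $(\mathbb E|g|^q)^{1/q}\le(q-1)^{r/2}(\mathbb E|g|^2)^{1/2}$ for $q\ge2$.

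**The lower bounds.** We have

$$\|\mathbf H(\mathbf b)\|_2=\sup_{\|\mathbf u\|_2,\|\mathbf v\|_2\le1}\Big|\sum_kb_k(\mathbf u*\mathbf v)_k\Big|\ge\|\mathbf b\|_2 .$$

The test sequences here and in (1) are invariant under multiplication by $e_k(t)$. Hence (3) proves the lower bounds in Theorems 1 and 2.

By Jensen's inequality, upper bounds for Gaussian variables imply those for signs. We therefore assume that $\mathbf z$ is Gaussian when proving upper bounds.

## S-II. The proof of Theorem 1

Suppose first that all sequences are supported in $[0,2^M)^d$. Shapes then lie in $\{0,\dots,M\}^d$, and sets are unions of dyadic cubes of side $2^{-M}$. No constant will depend on $M$.

For a sequence $\mathbf b$ and a rectangle $R$ of shape $n$, put

$$F_n=\sum_{k\in B_n}b_ke_k,\qquad\mu_R=\int_R|F_n|^2,\qquad\kappa=\max_{\Omega\ne\emptyset}\frac1{|\Omega|}\sum_{R\subset\Omega}\mu_R .$$

We measure the quality of a set $E$ by

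$$Q(E)=\sum_R\mu_R\langle1_E\rangle_R^2=\sum_n\int|F_n|^2(\mathcal A_n1_E)^2 .$$

Every rectangle with $\langle1_E\rangle_R>x$ lies in $\{\mathcal M1_E>x\}$. Integrating over $x$ gives

$$Q(E)\le\sum_R\mu_R\langle1_E\rangle_R^{3/2}\le\kappa\int(\mathcal M1_E)^{3/2}\lesssim\kappa|E|. \tag{6}$$

The proof rests on six lemmas. Lemmas 1 and 2 connect $Q$ with $H^1$. Lemmas 3–5 localize $E$. Lemma 6 bounds the noise on the localized sets.

### A. Passing between sets and analytic functions

**Lemma 1.** $\|\mathbf b\|_{\rm sym}\lesssim\kappa^{1/2}$.

*Proof.* This is the argument of [8]. For analytic $\phi$, put $\rho_R=\int_R|\Delta_n\phi|^2$ and $s^2=\sum_R\rho_R1_R/|R|$. Assign each $R$ with $\rho_R>0$ to the largest integer $j$ for which $|R\cap\{s>2^j\}|>|R|/2$.

The rectangles in group $j$ lie in $\Omega_j=\{\mathcal M1_{\{s>2^j\}}>1/2\}$. Over this group,

$$\sum\mu_R\le\kappa|\Omega_j|,\qquad\sum\rho_R\le2\int_{\Omega_j\cap\{s\le2^{j+1}\}}s^2\le8\cdot4^j|\Omega_j|.$$

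Therefore

$$\Big|\sum_kb_k\overline{\hat\phi(k)}\Big|\le\sum_R(\mu_R\rho_R)^{1/2}\lesssim\kappa^{1/2}\sum_j2^j|\Omega_j|\lesssim\kappa^{1/2}\|s\|_1,$$

and (5) finishes the proof. ∎

**Lemma 2.** *Let $u\ge0$, $\|u\|_2\le1$ and $\sum_n\|v_n\|_2^2\le1$. Define $c_k=(v_n\mathcal A_nu)^\wedge(k)$ for $k\in B_n$. Then $J(\mathbf a\circ\mathbf c)\lesssim\Phi(\mathbf a)$.*

*Proof.* Write $v_n\mathcal A_nu=v_n'(K_n*u)$ with $|v_n'|\lesssim|v_n|$. Obtain $v_n''$ from $v_n'$ by keeping the frequencies within $\lfloor2^{n_i-3}\rfloor$ of $B_{n_i}$ in every coordinate. Then $\phi_n=v_n''(K_n*u)$ is analytic, has coefficients $c_k$ on $B_n$, and satisfies $\Delta_n\phi_n=\phi_n$.

Restrict $n$ to one residue class modulo 4 in each coordinate. Then $\Delta_n\phi_{n'}=0$ for $n\ne n'$, so $\phi=\sum\phi_n$ has coefficients $c_k$ on the blocks of this class. Apply (5) to $\sum\epsilon_n\phi_n$ with independent signs $\epsilon_{i,s}$:

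$$\|\phi\|_1\lesssim\mathbb E\Big\|\sum\epsilon_n\phi_n\Big\|_1\le\Big\|\Big(\sum|\phi_n|^2\Big)^{1/2}\Big\|_1\le\|\sup_nK_n*u\|_2\Big(\sum\|v_n''\|_2^2\Big)^{1/2}\lesssim1 .$$

Summing over the $4^d$ classes proves the lemma. ∎

### B. A stable choice of scale

Let $\Lambda\ge2$ and $1\le L\le2^\Lambda$ be integers, and set

$$h=\lceil\Lambda^{1/3}\rceil,\qquad T=10h(h+3),\qquad\beta=2^{h^2}.$$

A *profile* is a nonincreasing sequence $p_1,\dots,p_L$ in $[0,T]$, extended by $p_\ell=T$ for $\ell\le0$. Let $[\ell]$ be the largest power of two dividing $\ell$. Call $\ell\in\{1,\dots,L\}$ *marked* if

$$p_{\ell-4\beta[\ell]}\ge p_\ell+1 .$$

This condition involves only $p_1,\dots,p_\ell$, and it forces $p_\ell<T$.

The next lemma is inspired by the interior point problem in differential privacy [15]. Its randomization is the partition scheme of [16].

**Lemma 3.** *(a) A profile has at most $4\beta T(\Lambda+1)$ marked indices.*

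*(b) There is a random map $\pi$ on profiles with $p_L=0$ such that $\ell=\pi(p)$ is always marked and satisfies $p_{\ell-1}\ge9h$, and*

$$\mathbb P\big(\pi(p)\ne\pi(p')\big)\lesssim\|p-p'\|_\infty\frac{\log\Lambda}h .$$

*Proof.* (a) A marked index satisfies $p_\ell<y\le p_{\ell-4\beta[\ell]}$ for some integer $1\le y\le T$. For each $y$ and each of the at most $\Lambda+1$ values of $[\ell]$, at most $4\beta$ indices do so.

(b) We first define a deterministic map $\pi_0$. Put

$$\tau_p(y)=\min\{\ell\ge1:p_\ell\le y\},\qquad y_k=10hk,\qquad I_k=[\tau_p(y_{k+1}),\tau_p(y_k)].$$

Let $g_k\in[1,L]$ be the number of integers in $I_k$. Since $\beta^h\ge L$, there is a first $k\in\{1,\dots,h\}$ with $g_{k+1}\le\beta g_k$. Let $\ell=\pi_0(p)$ maximize $[\ell]$ on this $I_k$.

Then $g_k<2[\ell]$, so $4\beta[\ell]>g_k+g_{k+1}$ and $\ell-4\beta[\ell]<\tau_p(y_{k+2})$. Consequently

$$p_{\ell-1}>10h,\qquad p_{\ell-4\beta[\ell]}>p_\ell+10h. \tag{7}$$

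Next, $\pi_0$ takes at most $2h(\Lambda+1)$ values on the ball $\|p'-p\|_\infty\le h$. Indeed, the interval $I_k$ of such a $p'$ contains $\tau_p(y_k+5h)$. The selected $\ell$ is at distance less than $[\ell]$ from this point, since otherwise $I_k$ would contain a multiple of $2[\ell]$. This leaves two choices for each pair $(k,[\ell])$.

Now choose $r$ uniformly in $(0,h/2)$, and independently order the indices uniformly at random. Let $\pi(p)$ be the first $\ell$ with $\operatorname{dist}(p,\pi_0^{-1}(\ell))<r$. The two required properties of $\pi(p)$ follow from (7).

For the probability bound we may assume $\eta=\|p-p'\|_\infty\le h/2$. Let $r_\ell$ be the distance from $\{p,p'\}$ to $\pi_0^{-1}(\ell)$. At most $2h(\Lambda+1)$ indices have $r_\ell<h/2$. If $\pi(p)\ne\pi(p')$, then the first index with $r_\ell<r$ also has $r\le r_\ell+\eta$. For the index with the $j$th smallest $r_\ell$, this has probability at most $2\eta/(hj)$. Sum over $j$. ∎

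### C. Localization

Call $E$ *$(m,\varepsilon)$-dense* if it fills at least a fraction $\varepsilon$ of every rectangle of shape $m$ that it meets.

**Lemma 4.** *Let $\Lambda$ be sufficiently large in terms of $d$, and let $m^-\le m^+$ be shapes. Fix a coordinate $i$, and partition the integers in $[m_i^-,m_i^+]$ into $L\le2^\Lambda$ intervals. Let $m^-(\ell)$ and $m^+(\ell)$ be obtained from $m^-$ and $m^+$ by replacing coordinate $i$ with the left and right endpoints of the $\ell$th interval.*

*Suppose $E\ne\emptyset$ is $(m^+,\varepsilon)$-dense and lies in one rectangle of shape $m^-$. Then there are an index $\ell$ and a nonempty set $E'$ such that:*

1. *$E'$ is the intersection of $E$ with a union of rectangles of shape $m^+$;*
2. *$E'$ lies in one rectangle of shape $m^-(\ell)$;*
3. *$E'$ is $(m^+(\ell),\varepsilon2^{-C\Lambda^{2/3}})$-dense;*
4. *$Q(E')/|E'|\ge Q(E)/|E|-C\kappa\Lambda^{-1/16}$.*

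*Proof. Step 1: a random partition of $E$.* Let $\hat E$ be the union of the rectangles of shape $m^+$ that meet $E$, so $|\hat E|\le|E|/\varepsilon$. With $A=2^{d+1}$, form the Rubio de Francia majorant [17]

$$U=\sum_{j\ge0}A^{-j}\mathcal M^j1_{\hat E}.$$

It is positive and constant on rectangles of shape $m^+$, and

$$U\ge1_{\hat E},\qquad\|U\|_2^2\le4|E|/\varepsilon,\qquad\mathcal MU\le AU .$$

Put $U_\ell=\mathcal A_{m^+(\ell)}U$ and $V_\ell=\max_{\ell'\le\ell}U_{\ell'}$. The averaging operators commute, so $\mathcal A_nU_\ell\le AU_\ell$ for every $n$. In particular, $V_\ell\le AU_\ell$.

Attach to each $t\in\mathbb T^d$ the profile

$$p_\ell(t)=\min\{T,\log^+(1/V_\ell(t))\}.$$

On $E$ we have $p_L(t)=0$. Label $t\in E$ by the pair $(\ell,W)$, where $\ell=\pi(p(t))$ and $W$ is the rectangle of shape $m^-(\ell)$ containing $t$. Labels are constant on rectangles of shape $m^+$. Let $E_{\ell,W}$ be the resulting parts.

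*Step 2: the partition nearly preserves $Q$.* Fix a rectangle $R$, of shape $n$. Define $V_\ell^R=\max_{\ell'\le\ell}\langle U_{\ell'}\rangle_R$, and let $p^R$ be the corresponding profile. Step 1 gives

$$V_\ell^R\le AV_\ell(t)\quad(t\in R),\qquad\langle V_\ell\rangle_R\le AV_\ell^R. \tag{8}$$

Set $\delta=2\log\Lambda$, so that $\log A\le\delta\le h$. Call $t\in R$ *typical* if $\|p(t)-p^R\|_\infty\le\delta$. The inequality $p_\ell(t)\le p_\ell^R+\delta$ always holds, by (8).

For the opposite inequality, take an integer $1\le y\le T$ and the last $\ell\geq1$ with $p_\ell^R\ge y$, if there is one. By (8) and Markov's inequality, $p_\ell(t)\ge y-\delta+1$ outside a fraction $A2^{1-\delta}$ of $R$. If this holds for every $y$, then monotonicity makes $t$ typical. The atypical fraction of $R$ is thus at most $2AT\Lambda^{-2}$.

Suppose that two typical points $t,t'\in R\cap E$ receive the same $\ell$. We claim that they receive the same $W$. This is clear if $\ell=1$. If $\ell>1$, then

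$$p^R_{\ell-1}\ge9h-\delta>\delta\ge p_L^R .$$

The number $\langle U_{\ell'}\rangle_R$ is the same for all $\ell'$ with $m_i^+(\ell')\ge n_i$. Hence $m_i^+(\ell-1)<n_i$, that is, $m_i^-(\ell)\le n_i$. The $i$th sides of the two rectangles $W$ therefore agree. Their other sides agree because $t,t'\in E$.

Choose $t,t'$ independently and uniformly in $R$. By Lemma 3(b), the probability that both lie in $E$ and have different labels is at most

$$\min\{\langle1_E\rangle_R^2,\ C\Lambda^{-1/4}\}\lesssim\Lambda^{-1/16}\langle1_E\rangle_R^{3/2}.$$

Multiply by $\mu_R$, sum over $R$, and use (6). Some realization of $\pi$ then satisfies

$$\sum_{\ell,W}Q(E_{\ell,W})\ge Q(E)-C\kappa\Lambda^{-1/16}|E|. \tag{9}$$

*Step 3: removing thin pieces.* Let $G_\ell$ be the set of all $t\in\mathbb T^d$ whose profile marks $\ell$. It is a union of rectangles of shape $m^+(\ell)$, and it contains every $E_{\ell,W}$. On $G_\ell$ we have $2^{-T}<V_\ell\le AU$. Lemma 3(a) and Chebyshev's inequality give

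$$\sum_\ell|G_\ell|\le\Xi\,|E|/\varepsilon,\qquad\Xi=16A^24^T\beta T(\Lambda+1)\le2^{C\Lambda^{2/3}}.$$

From each $E_{\ell,W}$, delete the rectangles of shape $m^+(\ell)$ in which it has density below $\varepsilon/(\Xi\Lambda)$. Each such rectangle that meets $E_{\ell,W}$ lies in $G_\ell\cap W$. The total measure deleted is therefore at most $|E|/\Lambda$.

By (6) and Cauchy–Schwarz, the left side of (9) decreases by at most $C\kappa\Lambda^{-1/2}|E|$. The remaining parts satisfy properties 1–3, and their total measure lies in $(0,|E|]$. One of them therefore satisfies property 4. ∎

We now iterate. Fix a large integer $B=B(d)$, and put

$$L_j=2^{B2^j},\qquad\varepsilon_j=L_j^{-1/100}.$$

A *tree of depth $D$* has boxes of shapes as its nodes. Its root, at depth 0, is $\{0,\dots,M\}^d$. The children of a box at depth $j-1$ are obtained by partitioning each side into at most $L_j$ intervals. There are at most $L_j^{2d}$ nodes at depth $j$. Write $m_\nu^-$ and $m_\nu^+$ for the least and greatest shapes of a node $\nu$.

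An *admissible pair* consists of a branch $\nu_0,\dots,\nu_D$ and a nonempty set $E$ with two properties:

- $E$ lies in one rectangle of shape $m^-_{\nu_D}$;
- $E$ is $(m^+_{\nu_j},\varepsilon_j)$-dense for every $j$.

Let $t_E$ be the lower corner of that rectangle. Translation by $t_E$ preserves all finer dyadic grids. Hence $E-t_E$ is admissible for the same branch, with corner 0.

**Lemma 5.** *For every tree and every $\mathbf b$, some admissible pair satisfies $Q(E)\ge\kappa|E|/2$.*

*Proof.* Start with a set $\Omega$ attaining $\kappa$, so that $Q(\Omega)\ge\kappa|\Omega|$. To pass from depth $j-1$ to depth $j$, apply Lemma 4 once in each coordinate, with $\Lambda=B2^j$.

For large $B$, the new density is at least $\varepsilon_{j-1}2^{-Cd(B2^j)^{2/3}}\ge\varepsilon_j$. Property 1 preserves the earlier density conditions, since they concern finer rectangles. The total loss in $Q(E)/|E|$ is at most $Cd\kappa\sum_{j\geq1}(B2^j)^{-1/16}\le\kappa/2$. ∎

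### D. The noise on admissible sets

From now on, $\mathbf b=\mathbf a\circ\mathbf z$ and $f=\sum_nP_n*|F_n|^2$.

**Lemma 6.** *There is a deterministic tree, depending on $\mathbf a$, such that*

$$\mathbb E\max\langle f\rangle_E\lesssim\|\mathbf a\|_2^2,$$

*where the maximum is over all admissible pairs with corner 0.*

*Proof.* Normalize $\|\mathbf a\|_2=1$. For a stationary random field $g$, write $|g|_q=(\mathbb E|g(0)|^q)^{1/q}$. Along with the tree, we construct nonnegative stationary fields $g_\nu$. At depth $j$ they are polynomials of degree at most $2^{j+1}$ in the Gaussian variables. The root carries $f$, and $|f|_2\le\sqrt2$.

Let $\nu$ have depth $j-1$. For each coordinate $i$, the function

$$s\longmapsto\sum_k\mathbb E|\hat g_\nu(k)|^2\exp(-2^{-s}|k_i|)$$

is nondecreasing, with values in $[0,|g_\nu|_2^2]$. Partition side $i$ of $\nu$ into at most $L_j$ intervals on which this function varies by at most $|g_\nu|_2^2/L_j$. This defines the children of $\nu$.

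For a child $\nu'$, put $r_{\nu'}=(P_{m^+_{\nu'}}-P_{m^-_{\nu'}})*g_\nu$. The multiplier here lies in $[0,1]$ and is at most the sum of the $d$ one-variable differences. Parseval's identity gives

$$|r_{\nu'}|_2^2\le d\,|g_\nu|_2^2/L_j .$$

Fix $C_0$ such that $\mathcal A_ng\le C_0P_n*g$ for all $n$ and all $g\ge0$, and define

$$g_{\nu'}=2^j(C_0r_{\nu'}/\varepsilon_j)^2 .$$

Hypercontractivity yields

$$|g_{\nu'}|_2\le2^jC_0^2L_j^{1/50}\,3^{2^j}d\,|g_\nu|_2^2/L_j .$$

Put $q=16d$. If $B$ is large, induction and a second use of hypercontractivity show that at every depth $j\ge1$,

$$|g_{\nu'}|_2\le L_j^{-1/2},\qquad|g_{\nu'}|_q\le L_j^{-2/5}. \tag{10}$$

Take an admissible pair with corner 0, and write $\nu=\nu_{j-1}$ and $\nu'=\nu_j$. The density condition gives

$$\langle g_\nu\rangle_E\le\varepsilon_j^{-1}\langle\mathcal A_{m^+_{\nu'}}g_\nu\rangle_E\le C_0\varepsilon_j^{-1}\big\langle P_{m^-_{\nu'}}*g_\nu+r_{\nu'}\big\rangle_E .$$

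The set $E$ and the origin lie in one rectangle of shape $m^-_{\nu'}$. Using also $x\le2^{-j}+2^jx^2$, we obtain

$$\langle g_\nu\rangle_E\le C\varepsilon_j^{-1}(P_{m^-_{\nu'}}*g_\nu)(0)+2^{-j}+\langle g_{\nu'}\rangle_E. \tag{11}$$

Sum (11) along the branch. Bound each first term on the right by its maximum over all nodes at depth $j$. For $j=1$, the expected maximum is bounded in terms of $d$. For $j\ge2$, (10) bounds it by

$$CL_j^{1/100}(L_j^{2d})^{1/q}L_{j-1}^{-2/5}\le CL_j^{-1/20},$$

which is summable.

The last term satisfies $\langle g_{\nu_D}\rangle_E\le2^{dM}\int g_{\nu_D}$. Its expected maximum is at most $2^{dM}L_D^{1/8-2/5}$. Choose $D$ so that this is at most 1. ∎

### E. Completion of the proof

Use the tree of Lemma 6. For every admissible pair and every family with $\sum_n\|v_n\|_2^2\le1$, put $u=|E|^{-1/2}1_E$ and

$$c_k=a_k\,e_k(-t_E)\,\overline{(v_n\mathcal A_nu)^\wedge(k)}\qquad(k\in B_n).$$

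These sequences form a deterministic bounded set $\mathcal C$, and

$$\sum_kc_kz_ke_k(s)=\sum_n\int F_n(t+s-t_E)\,\overline{v_n(t)}\,\mathcal A_nu(t)\,dt .$$

At $s=t_E$, the supremum over $(v_n)$ is $(Q(E)/|E|)^{1/2}$. Lemmas 1 and 5 thus give

$$\|\mathbf b\|_{\rm sym}\lesssim\sup_{\mathbf c\in\mathcal C}\Big\|\sum_kc_kz_ke_k\Big\|_\infty .$$

At $s=0$, we use $(\mathcal A_n1_E)^2\le\mathcal A_n1_E$ to get

$$\Big|\sum_kc_kz_k\Big|^2\le\Big\langle\sum_n\mathcal A_n|F_n(\cdot-t_E)|^2\Big\rangle_E\lesssim\langle f\rangle_{E-t_E}.$$

Apply (4). Lemma 6 bounds its first term by $C\|\mathbf a\|_2$, and Lemma 2 bounds its second term by $C\Phi(\mathbf a)$. This proves the upper bound for finite support. The general case follows by truncation, (1) and Fatou's lemma.

Finally, suppose $\Phi(\mathbf a)=\infty$. Restricting (1) to suitable finite sets of polynomials gives random variables with arbitrarily large means. Kahane's moment comparison and the Paley–Zygmund inequality show that $\|\mathbf a\circ\mathbf z\|_{\rm sym}=\infty$ with positive probability. This is a tail event, so its probability is one. ∎

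## S-III. The proof of Theorem 2

Cutting a function along a set destroys analyticity, so this proof localizes with the power method instead. Suppose that $\mathbf a$ and $\mathbf b$ are supported on a fixed collection of at most $L\ge2$ blocks. Sums over $n$ run over these blocks. Let $\mathcal S$ be the set of shapes $m$ such that every $m_i$ is the $i$th index of one of the blocks. It has at most $L^d$ elements.

For a shape $m$ and $I\subset\{1,\dots,d\}$, let $\mathcal A_m^I$ average only in the coordinates of $I$. Define

$$\|u\|_{Y_I}=\|(\mathcal A_m^I|u|^4)^{1/4}\|_2,\qquad Y=Y_{\{1,\dots,d\}}.$$

These norms increase with $I$, and $Y_\emptyset=L^2$. Let $\Pi_n$ project onto the frequencies in $\prod_i[0,2^{n_i})$.

**Lemma 7.** *(a) If the $i$th frequencies of $u$ have modulus at most $2^{m_i+1}$, then $\|u\|_{Y_{I\cup\{i\}}}\lesssim\|u\|_{Y_I}$.*

*(b) The projections $\Pi_n$ are bounded on $Y_I$, uniformly in $n$, $m$ and $I$.*

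*Proof.* (a) Assume $i\notin I$. Let $G=(\mathcal A_m^I|u|^4)^{1/4}$ and $G'=(\mathcal A_m^I|\partial_iu|^4)^{1/4}$. On a dyadic interval of length $2^{-m_i}$ in coordinate $i$, the supremum of $G$ is at most the average of $G+2^{-m_i}G'$. Take $L^2$ norms and apply Bernstein's inequality, which holds because $Y_I$ is translation invariant in coordinate $i$.

(b) Modulations are isometries, so it suffices to treat the Riesz projection $\Pi^+$ in one coordinate $i$. If $i\notin I$, then $Y_I$ is an $L^2$ space in that coordinate, with values in a mixed space $L^2(L^4)$. The Riesz projection is bounded on such spaces [18].

If $i\in I$, let $\mathcal V$ be a smooth frequency cutoff, equal to 1 for $|k_i|\le2^{m_i}$ and to 0 for $|k_i|\ge2^{m_i+1}$. The preceding case and (a) show that $\Pi^+\mathcal V$ is bounded from $Y_{I\setminus\{i\}}$ to $Y_I$.

The operator $\Pi^+(1-\mathcal V)$ is bounded on $L^4$ and has kernel $O(2^{-m_i}|t_i|^{-2})$. Its $L^4$ norm between two rectangles of shape $m$ that are $r$ positions apart in coordinate $i$ is therefore $O((1+r)^{-2})$. These norms are summable, so the operator is bounded on $Y_I$. ∎

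Put $\Theta=2^{C_1\log^2L}$, where $C_1=C_1(d)$ is large. Let $\mathcal F_m$ consist of the products $\phi=uv$ of trigonometric polynomials such that:

- all frequencies of $u$ and $v$ satisfy $k_i\ge-r_i$, where $r_i=\lfloor2^{m_i-3}\rfloor$;
- $\|u\|_2\|v\|_2\le1$;
- $\|\phi\|_{L^2(1/P_m)}\le\Theta^2$.

**Lemma 8.** *With the supremum over $m\in\mathcal S$, $m'\ge m$, $\phi\in\mathcal F_m$ and $s\in\mathbb T^d$,*

$$\|\mathbf H(\mathbf b)\|_2\lesssim\max_n\|F_n\|_\infty+\sup\Big|\sum_{n\ge m'}\int F_n(t+s)\overline{\phi(t)}\,dt\Big|. \tag{12}$$

*Proof.* We may assume $\|\mathbf H(\mathbf b)\|_2=1\ge\max_n\|F_n\|_\infty$. Define

$$\Gamma_nu=\Pi_n(F_n\overline{\Pi_nu}),\qquad\Gamma=\sum_n\Gamma_n,\qquad\Gamma_{\ge m}=\sum_{n\ge m}\Gamma_n .$$

For analytic $u,v$ we have $\int\Gamma_nu\,\bar v=\int F_n\overline{uv}$. These finite-rank operators are thus self-adjoint over $\mathbb R$, and $\|\Gamma\|=1$.

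Take $j=\lceil d\log(2L)\rceil$ and expand $\Gamma^j$. Let $A_m$ be the sum of the products $\Gamma_{n^{(1)}}\cdots\Gamma_{n^{(j)}}$ whose shapes have coordinatewise minimum $m$. Inclusion–exclusion gives

$$A_m=\sum_{e\in\{0,1\}^d}(-1)^{|e|}\Gamma_{\ge m+e}^j. \tag{13}$$

Since $\|\Gamma^j\|=1$, some $A_m$ with $m\in\mathcal S$ has a unit eigenvector $u_0$ whose eigenvalue has modulus at least $L^{-d}$. This $u_0$ is an analytic polynomial.

By Lemma 7, every $\Gamma_n$ is bounded on $Y_I$. A factor with $n_i=m_i$ maps $Y_I$ boundedly into $Y_{I\cup\{i\}}$. Each product in $A_m$ therefore maps $L^2$ into $Y$ with norm at most $C^j$, and $\|u_0\|_Y\le L^d(CL)^j$.

By (13), some $m'\ge m$ satisfies $\|\Gamma_{\ge m'}^ju_0\|_2\ge(2L)^{-d}\ge2^{-j}$. Put $u=\Gamma_{\ge m'}^{j-1}u_0$ and $v=\Gamma_{\ge m'}u$. The norms of the iterates of a self-adjoint operator form a log-convex sequence, so $\|v\|_2\ge\|u\|_2/2$. Both norms are at least $2^{-j}/L$.

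Normalize $u$ and $v$ in $L^2$, and write $F=\sum_{n\ge m'}F_n$. Then

$$\Big|\int F\overline{uv}\Big|\ge\frac12,\qquad\|u\|_Y,\|v\|_Y\le\Theta. \tag{14}$$

Let $\chi_s=K_m(\cdot-s)/\|K_m\|_2$, so that $\int\chi_s^2\,ds=1$. On a rectangle $W$ of shape $m$, the kernel bounds give

$$\frac{\chi_s^4}{P_m(\cdot-s)}\lesssim|W|^{-1}\prod_i\big(1+2^{m_i}\operatorname{dist}(s_i,W_i)\big)^{-6}.$$

It follows that

$$\int\Big(\int\frac{|\chi_su|^4}{P_m(t-s)}\,dt\Big)^{1/2}ds\lesssim\sum_W|W|\langle|u|^4\rangle_W^{1/2}=\|u\|_Y^2,$$

and the same holds for $v$. By Cauchy–Schwarz, the function

$$\rho(s)=\|\chi_su\|_2\|\chi_sv\|_2+\Theta^{-2}\|\chi_s^2uv\|_{L^2(1/P_m(\cdot-s))}$$

has integral at most $C$. Since $uv=\int\chi_s^2uv\,ds$, (14) supplies an $s$ with $|\int F\overline{\chi_s^2uv}|\gtrsim\rho(s)>0$. The function $\phi=(\chi_s^2uv)(\cdot+s)/\rho(s)$ belongs to $\mathcal F_m$ and proves (12). ∎

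**Lemma 9.** *If $\mathbf a$ is supported on at most $L\ge2$ blocks, then*

$$\mathbb E\|\mathbf H(\mathbf a\circ\mathbf z)\|_2\lesssim\Psi(\mathbf a)+\sigma_*\log L .$$

*Proof.* Let $\mathbf u$ be the $l_2$-normalized indicator of $\prod_i[0,2^{n_i})$. Then $\mathbf u*\mathbf u\ge2^{-d}$ on $B_n$, so

$$\mathbb E\|F_n\|_\infty\asymp J(\mathbf a1_{B_n})\lesssim\Psi(\mathbf a). \tag{15}$$

Each $\|F_n\|_\infty$ is $\sigma_*$-Lipschitz in $\mathbf z$. Gaussian concentration bounds the expectation of the first term in (12) by $C\Psi(\mathbf a)+C\sigma_*\sqrt{\log L}$.

To the second term we apply (4). Let $\phi=uv\in\mathcal F_m$, and consider a frequency $k$ with $k_i\ge r_i$ for all $i$. In each coordinate, two frequencies of $u$ and $v$ that sum to $k$ fall into one of three cases. Either both are nonnegative, or one of the two is negative and the other exceeds $r_i$.

In the latter two cases, add $r_i$ to the negative frequency and subtract it from the other. This leaves their sum unchanged. Hence, on such $k$, the sequence $\hat\phi$ is a sum of $3^d$ convolutions of sequences in the unit ball of $l_2(\mathbb N_0^d)$.

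This has two consequences. The term $\sup J$ in (4) is at most $C\Psi(\mathbf a)$. Also, by (5), the function $S_\phi=(\sum_{n\ge m}|\Delta_n\phi|^2)^{1/2}$ satisfies $\|S_\phi\|_1\lesssim1$.

For $n\ge m$, the kernel of $\Delta_n$ decays rapidly on a scale at most that of $P_m$. So $\Delta_n$ is bounded on $L^2(1/P_m)$, and $\|S_\phi\|_{L^2(1/P_m)}\lesssim\sqrt L\,\Theta^2$. With $S=(\sum_n|F_n|^2)^{1/2}$ and any $\tau>0$,

$$\Big|\sum_{n\ge m'}\int F_n\bar\phi\Big|\le\int SS_\phi\lesssim\tau+\sqrt L\,\Theta^2\|(S-\tau)_+\|_{L^2(P_m)}. \tag{16}$$

At each point, $S$ is $\sigma_*$-Lipschitz in $\mathbf z$ and has mean at most $\|\mathbf a\|_2$. For $\tau=\|\mathbf a\|_2+\sigma_*x$, concentration gives $\mathbb E(S-\tau)_+^2\le\sigma_*^2e^{-x^2}$. The expected supremum of (16) is therefore at most

$$C\big(\|\mathbf a\|_2+\sigma_*x+L^{d+1/2}\Theta^2\sigma_*e^{-x^2/2}\big).$$

Taking $x=C\log L$ with $C$ large proves the lemma. ∎

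*Completion of the proof.* The weights occupy at most $L^{(0)}=\lceil2+\log N\rceil^d$ blocks. Lemma 9 immediately gives the second upper bound of Theorem 2.

For the first, rank the blocks by decreasing $\sigma_n$. Define $L^{(r+1)}=\lceil\log^2L^{(r)}\rceil$, stopping when the value is at most 100. This takes $O(\log^*N)$ steps. Every block with rank in $(L^{(r+1)},L^{(r)}]$ satisfies

$$\sigma_n\le\|\mathbf a\|_2/\sqrt{L^{(r+1)}}\le\|\mathbf a\|_2/\log L^{(r)}.$$

By Lemma 9 and the monotonicity of $\Psi$, each such group contributes at most $C\Psi(\mathbf a)$. So do the remaining blocks, of which there are at most 100. The triangle inequality finishes the proof. ∎

## S-IV. The proof of Theorem 3

Let $\phi$ be analytic with $\|\phi\|_1\le1$, and put $q_n=\|\Delta_n\phi\|_1$. Minkowski's inequality and (5) give

$$\|(\mathbf a\circ\hat\phi)1_{B_n}\|_2\le\sigma_nq_n,\qquad\sum_nq_n^2\lesssim1. \tag{17}$$

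We use the Salem–Zygmund estimates [2]. If $\mathbf c$ is supported on blocks with $1+|n|\le j$, then $J(\mathbf c)\lesssim\sqrt j\,\|\mathbf c\|_2$. In the other direction, $J(1_{B_n})\gtrsim\sqrt{1+|n|}\,\|1_{B_n}\|_2$.

(a) Group the blocks by $G_r=\{n:2^r\le1+|n|<2^{r+1}\}$. By (17) and Cauchy–Schwarz,

$$J(\mathbf a\circ\hat\phi)\lesssim\sum_r2^{r/2}\max_{G_r}\sigma_n\Big(\sum_{G_r}q_n^2\Big)^{1/2}\lesssim\Big(\sum_r2^r\max_{G_r}\sigma_n^2\Big)^{1/2}\lesssim\Big(\sum_{j\ge0}\sup_{|n|\ge j}\sigma_n^2\Big)^{1/2}.$$

Now apply Theorem 1.

(b) The lower bound follows from (15), the estimate for $J(1_{B_n})$, and $\Psi(\mathbf a)\lesssim\mathbb E\|\mathbf H(\mathbf a\circ\mathbf z)\|_2$.

For the upper bound, recall the one-variable Hardy–Littlewood inequality

$$\sum_s2^{-s/2}\|\hat\phi1_{B_s}\|_2\lesssim\|\phi\|_1 .$$

It extends to Hilbert-space-valued analytic functions by pairing with a Gaussian vector and averaging. Applying it in each variable in turn gives $\sum_n2^{-|n|/2}\|\hat\phi1_{B_n}\|_2\lesssim1$.

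On $B_n$ we have $|a_k|\lesssim\gamma\sigma_n2^{-|n|/2}$. Hence

$$J(\mathbf a\circ\hat\phi)\lesssim\gamma\sum_n\sigma_n\sqrt{1+|n|}\;2^{-|n|/2}\|\hat\phi1_{B_n}\|_2\lesssim\gamma\sup_n\sigma_n\sqrt{1+|n|},$$

and Theorem 1 completes the proof. ∎
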